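\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathsf{E}_\beta}
\newcommand{\proj}{\mathsf{P}^\perp}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{Clustering in Transformers without gradient structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Transformers, self-attention, clustering, non-gradient dynamics, Ax--Schanuel theorem}

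\begin{abstract}
In the particle model of self-attention with identity weights, $n$ tokens on a sphere merge into one cluster from almost every initial sequence. We prove that this holds, exponentially fast, for all layer-dependent query and key matrices with $\|Q(t)^\top K(t)-I_d\|\le\eps_n$, where $\eps_n>0$ depends on neither the dimension nor the temperature. No symmetry is assumed. For bounded inverse temperature, clustering also survives small changes of the value matrices and small feed-forward layers. A key step is to show that the interaction energy has finitely many critical points up to isometry.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Outline}

Geshkovski, Letrouit, Polyanskiy and Rigollet \cite{GLPR} model a Transformer by $n$ particles, or \emph{tokens}, on the sphere $\Sp$. Depth plays the role of time, and the tokens interact through query, key and value matrices $(Q,K,V)$ at an inverse temperature $\beta$. Their central result is that, for $Q=K=V=I_d$, almost every initial sequence converges to a single cluster. They prove it for $\beta\lesssim 1/n$ and for $\beta\gtrsim n^2$. It is now known for all $\beta\geq0$: the case $d\ge3$ follows from Markdahl, Thunberg and Gon\c{c}alves \cite{MTG}, as observed in \cite{CRMB}, and the case $d=2$ is due to Polyanskiy, Rigollet and Yao \cite{PRY}.

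All these proofs use that the dynamics are an autonomous gradient flow. This structure is not available once $Q^\top K$ is perturbed or varies from layer to layer. For general $Q,K$ and $V=I_d$, clustering is known when the tokens start in an open hemisphere, hence almost surely when $d\geq n$ \cite[Theorem 6.3]{GLPR}, \cite{AST}. For $n>d$, \cite[Theorem 4.2]{GLPR} only gives a probability that tends to one as $\beta\to0$. Other results concern causal attention, where the system is triangular \cite{KPR,AST}, or the mean-field equation with an initial density and small $\beta$ \cite{CLPR}. Without a gradient structure new behavior does occur: see the periodic orbits and numerical evidence of chaos in \cite{MJ}, and the attracting rotations of \cite{ST} for consensus over directed graphs.

We remove the need for a gradient structure. Our main result, Theorem \ref{thm:main}, gives almost-everywhere clustering, at an exponential rate, for all $d\ge2$ and all $\beta\ge0$ whenever
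\[
\sup_{t\ge0}\|Q(t)^\top K(t)-I_d\|\le\eps_n .
\]
It contains the clustering theorems of the first paragraph, whose strict saddle property we use as an input. The paper has three parts.

\subsubsection*{Part \ref{part:model}: Modeling}
We fix the dynamics and a class of perturbations that includes multi-headed attention with feed-forward layers. The analysis of that model was left open in \cite[Section 2.3]{GLPR}.

\subsubsection*{Part \ref{part:cluster}: Clustering}
Section \ref{sec:main} states the main result and its counterpart for complete Transformers, and shows that some restriction on $Q^\top K$ is necessary whenever $n>d$. After the case $d\ge n$ (Section \ref{sec:high}), we treat three ranges of $\beta$. For small $\beta$ the flow expands a singular volume, which gives explicit thresholds for arbitrary $Q$ and $K$ (Section \ref{sec:small}). For bounded $\beta$ we prove and use a finiteness theorem for equilibria (Section \ref{sec:bounded}). For large $\beta$ the tokens form groups whose relative motion expands volume (Section \ref{sec:large}).

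\subsubsection*{Part \ref{part:further}: Further questions}
We discuss the dependence of the thresholds on $n$.

\part{Modeling}\label{part:model}

\section{Interacting particle system}

\subsection{Self-attention}
Let $\M=(\Sp)^n\subset(\R^d)^n$. Vectors carry the Euclidean norm and matrices the operator norm. For $X=(x_1,\dots,x_n)\in\M$ we write
\[
g_{ij}=\ip{x_i}{x_j},\qquad D(X)=\max_{i,j}\|x_i-x_j\|,\qquad \proj_xy=y-\ip xyx .
\]
The symbols $\mathbb P$ and $\mathbb E$ refer to an initial sequence distributed uniformly on $\M$.

Set $A(t)=K(t)^\top Q(t)$, which we only assume to be measurable and bounded. The self-attention dynamics with $V=I_d$ are
\begin{equation}\label{eq:dyn}
\dot x_i=\sum_{j=1}^n a_{ij}\proj_{x_i}x_j,\qquad a_{ij}=\frac{e^{\beta\ip{A(t)x_i}{x_j}}}{Z_i},
\end{equation}
where either $Z_i=\sum_k e^{\beta\ip{A(t)x_i}{x_k}}$, the model (SA) of \cite{GLPR}, or $Z_i=n$, the model (USA). All theorems below hold for both. We abbreviate \eqref{eq:dyn} as $\dot X=F_{\beta A(t)}(X)$. Differential equations and inequalities are understood for almost every $t$.

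A solution of \eqref{eq:dyn} \emph{collapses} if there are $x^*\in\Sp$ and $C,\lambda>0$ such that $\|x_i(t)-x^*\|\le Ce^{-\lambda t}$ for all $i\in[n]$ and $t\geq0$. Since $\|\dot x_i\|=O(D(X))$, this is equivalent to exponential decay of $D(X(t))$.

\subsection{The complete Transformer as a perturbation}

\begin{definition}
An \emph{$\eps$-perturbation} is a vector field $R(t,X)$ tangent to $\M$, measurable in $t$, which commutes with permutations of the tokens and satisfies
\[
\|R(t,X)\|\le\eps,\qquad \|R(t,X)-R(t,Y)\|\le\eps\|X-Y\|.
\]
\end{definition}

Taking for $Y$ the sequence $X$ with $x_i$ and $x_j$ exchanged gives
\begin{equation}\label{eq:swap}
\|R_i(t,X)-R_j(t,X)\|\le\eps\|x_i-x_j\|.
\end{equation}
The example to keep in mind has $H$ heads and a feed-forward layer:
\begin{equation}\label{eq:full}
\dot x_i=\proj_{x_i}\Big(\sum_{h=1}^H\sum_{j=1}^n a^h_{ij}V_h(t)x_j+W_2(t)\sigma\big(W_1(t)x_i+w_0(t)\big)\Big).
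\end{equation}
Here $a^h_{ij}$ is built from $Q_h(t),K_h(t)$ as in \eqref{eq:dyn}, and $\sigma$ is Lipschitz. Fix $H$, $\sigma$, and a bound on $\beta$ and on all parameters. If
\begin{equation}\label{eq:close}
\max_h\|Q_h(t)^\top K_h(t)-I_d\|+\Big\|\sum_hV_h(t)-I_d\Big\|+\|W_2(t)\|\le\eps
\end{equation}
for all $t$, then the vector field of \eqref{eq:full} is $F_{\beta I_d}$ plus an $O(\eps)$-perturbation.

\subsection{The interaction energy}
For $\beta>0$ let
\[
\En(X)=\frac1{2\beta}\sum_{i,j}e^{\beta g_{ij}} .
\]
The $i$-th component of $F_{\beta I_d}$ is $Z_i^{-1}\nabla_{x_i}\En$, so this field is a gradient for a weighted metric \cite[Section 3.4]{GLPR}. We use the following result. For $d\ge3$ it is \cite[Theorem 13]{MTG}, see also \cite[Theorem 1]{CRMB}. For $d=2$ it is proved in \cite[Sections 3 and 5]{PRY}, after \cite[Corollary 5]{CRMB} for $\beta\le1$.

\begin{theorem}[\cite{MTG,CRMB,PRY}]\label{thm:saddle}
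Let $n,d\ge2$ and $\beta>0$. At every critical point $X$ of $\En$ with $D(X)>0$, the Hessian of $\En$ has a positive eigenvalue.
\end{theorem}

\part{Clustering}\label{part:cluster}

\section{A single cluster at every temperature}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $n\ge2$ there exists $\eps_n>0$ with the following property. Let $d\ge2$ and $\beta\ge0$ be arbitrary, and suppose that
\[
\sup_{t\ge0}\|Q(t)^\top K(t)-I_d\|\le\eps_n .
\]
Then for Lebesgue almost every initial sequence, the solution of \eqref{eq:dyn} collapses.
\end{theorem}

For large $\beta$ the hypothesis allows the weights $a_{ij}$ to change by factors exponential in $\beta$, while the forces between distant tokens are exponentially small. Uniformity in $\beta$ therefore needs its own argument. When $\beta$ is bounded we can perturb all the parameters, and the decay has deterministic constants.

\begin{theorem}\label{thm:robust}
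Fix $n,d\ge2$ and $\bar\beta\ge0$. There exist $\eps,C,\lambda>0$ such that for every $\beta\in[0,\bar\beta]$ and every $\eps$-perturbation $R$, the solution of $\dot X=F_{\beta I_d}(X)+R(t,X)$ satisfies
\begin{equation}\label{eq:mean}
\mathbb E\big[D(X(t))\big]\le Ce^{-\lambda t}\qquad\text{for all }t\ge0,
\end{equation}
and $D(X(t))\to0$ exponentially fast for almost every initial sequence. In particular, this holds for \eqref{eq:full} when the left-hand side of \eqref{eq:close} is uniformly small enough.
\end{theorem}

In Theorem \ref{thm:robust} the cluster itself may keep moving. We prove Theorem \ref{thm:robust} in Appendix \ref{app:robust}, and Theorem \ref{thm:main} at the end of Section \ref{sec:large}. First we show that Theorem \ref{thm:main} needs a hypothesis on $Q^\top K$ as soon as $n>d$. For $d=2$, compare \cite[Corollary 2.6]{PRY}.

\begin{proposition}\label{prop:fail}
Let $n>d\ge2$, $Q^\top K=-I_d$ and $\beta\ge2d(d-1)\log n$. For a nonempty open set of initial sequences, the convex hull of the solution of \eqref{eq:dyn} contains the origin at all times.
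\end{proposition}

\begin{proof}
The function $\mathsf H=\sum_{i<j}e^{-\beta g_{ij}}$ does not increase, as $\nabla_{x_i}\mathsf H=-\beta Z_i\dot x_i$. Suppose that $0$ lies on the boundary of the convex hull. By Carath\'eodory's theorem in a supporting hyperplane, $0=\sum_ip_ix_i$ for a probability vector $p$ with at most $d$ nonzero entries. With $s=\sum_ip_i^2\ge1/d$ we get $0\ge s+(1-s)\min g_{ij}$. Hence $\min g_{ij}\le-1/(d-1)$ and $\mathsf H\ge e^{\beta/(d-1)}$.

The open set where $0$ is interior to the hull and $\mathsf H<e^{\beta/(d-1)}$ is therefore forward invariant. It contains any sequence whose set of values is the vertex set of a regular simplex, since there $\mathsf H<n^2e^{\beta/d}\le e^{\beta/(d-1)}$.
\end{proof}

\begin{remark}[Value matrices]
In Theorem \ref{thm:robust}, $\eps$ must depend on $\bar\beta$. Take (SA) with $Q=K=I_d$ and $V=I_d+\eps e_1e_1^\top$, and split the tokens between $e_1$ and $-e_1$; such equilibria are studied in \cite{Alt}. The linearization is $\dot v_i=\sum_ja_{ij}v_j-(1+\eps)\lambda_iv_i$, with $\lambda_i=\sum_ja_{ij}g_{ij}\ge1-2ne^{-2\beta}$. By Gershgorin's theorem it is exponentially stable for large $\beta$.
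\end{remark}

\section{Local contraction and the high-dimensional case}\label{sec:high}

The two lemmas of this section are versions of the cone collapse of \cite[Lemma 6.4]{GLPR}; see \cite{AST} for time-dependent weights.

\begin{lemma}\label{lem:contract}
Let $S\subset[n]$. Suppose that $\{x_k\}_{k\in S}$ has diameter $D_S\le1$, attained by $x_i$ and $x_j$, and that $a_{kl}\ge\underline a$ for $k,l\in S$. Then
\[
\sum_{k\in S}\ip{x_i-x_j}{a_{ik}\proj_{x_i}x_k-a_{jk}\proj_{x_j}x_k}\le-\tfrac12|S|\,\underline a\,D_S^2 .
\]
\end{lemma}

\begin{proof}
The $k$-th term equals $-a_{ik}(g_{jk}-g_{ij}g_{ik})-a_{jk}(g_{ik}-g_{ij}g_{jk})$. Both parentheses are nonnegative because $g_{ik},g_{jk}\in[g_{ij},1]$ and $g_{ij}\ge\frac12$. Their sum is $(g_{ik}+g_{jk})(1-g_{ij})\ge D_S^2/2$.
\end{proof}

If $\beta\|A(t)\|\le b$, then $a_{ij}\ge e^{-2b}/n$. By Lemma \ref{lem:contract} and \eqref{eq:swap}, for any $\eps$-perturbation $R$ with $\eps\le e^{-2b}/4$, the solutions of $\dot X=F_{\beta A(t)}(X)+R(t,X)$ satisfy
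\begin{equation}\label{eq:local}
\dot D\le-\tfrac14e^{-2b}D\qquad\text{whenever }D\le1 .
\end{equation}
So $\{D\le\frac12\}$ is forward invariant, and $D$ decays exponentially on it. Both \eqref{eq:mean} and almost sure exponential decay thus follow from a bound of the form
\begin{equation}\label{eq:tail}
\mathbb P\big(D(X(t))>\tfrac12\big)\le Ce^{-\lambda t}.
\end{equation}

\begin{lemma}\label{lem:high}
If $d\ge n$, then for any $\beta\ge0$ and any bounded $A(\cdot)$, almost every solution of \eqref{eq:dyn} collapses.
\end{lemma}

\begin{proof}
Almost surely the $x_i(0)$ are linearly independent, so for some unit vector $w$ all $h_i=\ip{x_i}w$ are initially positive. We have $\dot h_i=\sum_ja_{ij}(h_j-g_{ij}h_i)$, so $\min_ih_i$ does not decrease. The points $\xi_i=x_i/h_i$ solve
\[
\dot\xi_i=\sum_ja_{ij}\frac{h_j}{h_i}(\xi_j-\xi_i),
\]
with coefficients bounded below by some $c>0$. For a pair $\xi_i,\xi_j$ at maximal distance, $\ip{\xi_i-\xi_j}{\xi_k-\xi_i}\le0\le\ip{\xi_i-\xi_j}{\xi_k-\xi_j}$ for all $k$. Hence the maximal distance decays at rate at least $nc$. Finally, $\|x_i-x_j\|\le\|\xi_i-\xi_j\|$.
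\end{proof}

\section{A single cluster for small $\beta$}\label{sec:small}

At high temperature, $Q^\top K$ need not be close to the identity. The next result replaces the probability tending to one in \cite[Theorem 4.2]{GLPR} by probability one. It holds on the scale $\beta\lesssim1/n$ that \cite[Theorem 4.3]{GLPR} reaches for $Q^\top K=I_d$, and on the circle its threshold does not depend on $n$.

\begin{theorem}\label{thm:small}
Let $n,d\ge2$ and $b=\beta\sup_t\|Q(t)^\top K(t)\|$. Suppose that
\[
b\le\frac1{2n+3},\qquad\text{or that}\qquad d=2\ \text{ and }\ b\le\frac17 .
\]
Then almost every solution of \eqref{eq:dyn} collapses, and \eqref{eq:mean} holds for some $C,\lambda>0$.
\end{theorem}

By \cite[Corollary 2.6]{PRY}, applied with $Q^\top K=-I_2$, the constant $\frac17$ cannot be raised above $\frac23$.

The proof uses Rantzer's method of density functions \cite{Ran}. Our density is suggested by the conformal nature of the flow at $\beta=0$ (see \cite{LMS}). For a vector field $F$ on $\M$ and distinct tokens, with indices taken modulo $n$, put
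\[
\ell_i=\frac{\ip{x_i-x_{i+1}}{F_i-F_{i+1}}}{\|x_i-x_{i+1}\|^2},\qquad \Gamma[F]=\dive F-(d-1)\sum_{i=1}^n\ell_i .
\]

\begin{lemma}\label{lem:density}
Let $F(t,X)$ commute with permutations and be smooth and $L$-Lipschitz in $X$, uniformly in $t$. Let $\Omega$ be a forward invariant open set of sequences of distinct tokens, on which $\Gamma[F]\ge2c>0$. Then
\[
\mathbb P\big(X(0)\in\Omega,\ D(X(t))>\tfrac12\big)\le Ce^{-ct},\qquad C=C(n,d,L,c).
\]
\end{lemma}

\begin{proof}
As in \eqref{eq:swap}, $|\ell_i|\le L$. Choose $\alpha\in(0,d-1)$ with $(d-1-\alpha)nL\le c$, and set
\[
\rho(X)=\prod_{i=1}^n\|x_i-x_{i+1}\|^{-\alpha}\ge2^{-n\alpha}.
\]
This function is integrable on $W=\{D>\frac12\}$. Indeed, at each point of $W$ one of the $n$ distances is at least $1/(2n)$, which bounds the corresponding factor. The other factors form a path and can be integrated one at a time, since $\alpha<d-1$.

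Let $\Phi_t$ be the flow. By Liouville's formula, on $\Omega$,
\[
\frac{\dd}{\dd t}\log\big(\rho(\Phi_t)\det\dd\Phi_t\big)=\dive F-\alpha\sum_i\ell_i\ge c .
\]
A change of variables gives $e^{ct}\int_{\Omega\cap\Phi_t^{-1}(W)}\rho\le\int_W\rho$, and the claim follows.
\end{proof}

The same Lipschitz bound shows that distinct tokens never meet. We may therefore take for $\Omega$ the set of all sequences of distinct tokens or, when $d=2$, the set of those in a given cyclic order.

\begin{proof}[Proof of Theorem \ref{thm:small}]
Write $B=\beta A(t)$ and $F=F_B$. We bound $\Gamma[F]$ from below by a positive constant, which gives \eqref{eq:tail}.

\subsubsection*{Step 1. A formula for $\Gamma$}
For $x$ in the unit ball, let $a_j(x)$ be the weight in \eqref{eq:dyn} with the query $x_i$ replaced by $x$, and let $m(x)=\sum_ja_j(x)x_j$. Set $(\bar x,\kappa)=(m(x),1)$ for (SA) and $(\bar x,\kappa)=(0,e^b)$ for (USA). Then $\partial_ua_j=a_j\ip{Bu}{x_j-\bar x}$, so the differential of $m$ is
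\[
G(x)=\Sigma(x)B,\qquad \Sigma(x)=\sum_ja_j(x)(x_j-\bar x)(x_j-\bar x)^\top,\qquad \tr\Sigma\le\kappa .
\]
Moreover $\partial_u\Sigma=\sum_j(\partial_ua_j)(x_j-\bar x)(x_j-\bar x)^\top$. With $\|\cdot\|_*$ the nuclear norm, we get
\begin{equation}\label{eq:G}
\|G(x)\|_*\le\kappa b,\qquad \|G(x)-G(x')\|\le2\kappa b^2\|x-x'\| .
\end{equation}
We have $F_i=m(x_i)-\lambda_ix_i$ with $\lambda_i=\ip{x_i}{m(x_i)}$. The token $x_i$ also enters $m(x_i)$ as a key and a value, with differential $u\mapsto a_{ii}(u+\ip{Bx_i}u(x_i-\bar x))$. Taking traces on the tangent spaces,
\[
\dive F=\sum_i\Big(a_{ii}\big(d-1-\ip{\proj_{x_i}Bx_i}{\bar x}\big)+\tr\big(\proj_{x_i}G(x_i)\big)-(d-1)\lambda_i\Big).
\]
Let $u_i$ be the unit vector along $x_{i+1}-x_i$, and $\bar G_i$ the average of $G$ on the chord $[x_i,x_{i+1}]$. Then $\ell_i=\ip{u_i}{\bar G_iu_i}-\frac12(\lambda_i+\lambda_{i+1})$, so the $\lambda_i$ cancel in $\Gamma[F]$. Since $\sum_ia_{ii}\ge\kappa e^{-2b}\ge\kappa(1-2b)$,
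\begin{equation}\label{eq:Gamma}
\Gamma[F]\ge\kappa(d-1-b)(1-2b)+\sum_i\Big(\tr\big(\proj_{x_i}G(x_i)\big)-(d-1)\ip{u_i}{\bar G_iu_i}\Big).
\end{equation}

\subsubsection*{Step 2. Any dimension}
By \eqref{eq:G}, each summand in \eqref{eq:Gamma} is at least $-d\kappa b\ge-2(d-1)\kappa b$. Hence
\[
\Gamma[F]\ge\kappa(d-1)\big(1-(2n+3)b+2b^2\big),
\]
which is positive for $b\le1/(2n+3)$.

\subsubsection*{Step 3. The circle}
By permutation symmetry it suffices to consider tokens labeled in cyclic order, with angular gaps $\vartheta_i>0$ summing to $2\pi$. (A summation over consecutive gaps is used at equilibria in \cite{PRY}.) The vector $u_i$ makes an angle $\vartheta_i/2$ with the unit tangent $\tau_i$ at $x_i$, and $\tr(\proj_{x_i}G)=\ip{\tau_i}{G\tau_i}$. As a function of the angle of a unit vector $u$, the quantity $\ip u{Gu}$ is $\|G\|_*$-Lipschitz, as one checks on matrices of rank one. The mean distance from $x_i$ to the points of the chord is at most $\vartheta_i/2$. By \eqref{eq:G}, the $i$-th summand in \eqref{eq:Gamma} is thus at least $-\kappa(b+2b^2)\vartheta_i/2$. For $b\le\frac17$ this gives
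\[
\Gamma[F]\ge\kappa\big((1-b)(1-2b)-\pi(b+2b^2)\big)\ge\frac{30-9\pi}{49}>0 .\qedhere
\]
\end{proof}

\section{A single cluster for bounded $\beta$}\label{sec:bounded}

Theorem \ref{thm:saddle} alone does not make clustering robust, because a continuum of strict saddles can turn into an attractor. For example, the function
\[
\frac12\sum_{k=1}^3\Big(\cos\Big(\theta+\frac{2\pi k}3\Big)-\frac14\Big)z_k^2,\qquad(\theta,z)\in(\R/2\pi\mathbb Z)\times\R^3,
\]
has a circle $\{z=0\}$ of strict saddles. If any $\eps\ne0$ is added to $\dot\theta$ in its gradient ascent, this circle becomes a periodic orbit whose transverse Floquet exponents all equal $-\frac14$. The following theorem excludes such continua: the only ones come from symmetry, and along them the spectrum is constant.

\begin{theorem}\label{thm:finite}
Let $n,d\ge2$ and $\beta>0$. The critical set of $\En$ is a finite union of orbits of the orthogonal group $\mathrm O(d)$.
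\end{theorem}

We use Ax's theorem \cite[Theorem 3]{Ax} in the following form. \emph{If $r\geq1$ real-analytic functions $f_1,\dots,f_r$ on an interval are $\mathbb Q$-linearly independent modulo constants, then $\R(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\R$.} This theorem was applied to critical points of Gaussian mixtures by Wang \cite{Wang}, and then in \cite{AR,Oku}. In those works one point moves and the centers are fixed. Here all the points move, and we compare Ax's bound with the dimension of an isotropic subspace.

\begin{proof}
The critical set is a compact real-analytic set, hence a finite union of connected analytic submanifolds \cite[Section 2]{BM}. The Gram matrix determines a sequence up to $\mathrm O(d)$. It therefore suffices to show that the $g_{ij}$ are constant along any analytic arc $s\mapsto X(s)$ of critical points.

Let $\mathcal E$ be the set of pairs $p=\{i,j\}$ with $i\ne j$, and put $f_p=\beta g_{ij}$ and $w_p=e^{f_p}$. Let $r$ be the dimension over $\mathbb Q$ of the span of the $f_p$ modulo constants, and suppose that $r\ge1$. Let $\mathbb K$ be the field of real meromorphic functions of $s$ generated over $\R$ by the $w_p$ and the coordinates of the $x_i$. Define
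\[
\mathcal L=\Big\{u\in\mathbb K^{\mathcal E}\colon \sum_pq_pu_p=0\ \text{ for all }q\in\mathbb Z^{\mathcal E}\text{ such that }\sum_pq_pf_p\text{ is constant}\Big\}.
\]
This space has dimension $r$ over $\mathbb K$. On $\mathcal L\times\mathcal L$ consider the alternating form
\[
\omega\big((u,v),(u',v')\big)=\sum_pw_p(v_pu'_p-u_pv'_p).
\]
It is nondegenerate: $\omega((u,v),(v,-u))=\sum_pw_p(u_p^2+v_p^2)$, where the $w_p$ are positive and all functions are real. Its isotropic subspaces thus have dimension at most $r$.

To each $\R$-linear derivation $\partial$ of $\mathbb K$ associate
\[
\iota(\partial)=\big((\partial f_p)_p,(\partial w_p/w_p)_p\big).
\]
The map $\iota$ is $\mathbb K$-linear. It takes values in $\mathcal L\times\mathcal L$, since $\prod_pw_p^{q_p}$ is constant whenever $\sum_pq_pf_p$ is. By Ax's theorem, $r+1$ of the functions $f_p,w_p$ are algebraically independent. Complete them to a transcendence basis of $\mathbb K$. The partial derivatives with respect to these $r+1$ functions extend to derivations of $\mathbb K$, whose images under $\iota$ are linearly independent. So the image of $\iota$ has dimension at least $r+1$.

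We now show that this image is isotropic. Criticality says that $\sum_{j\ne i}w_{ij}x_j=\lambda_ix_i$ with $\lambda_i\in\mathbb K$. Since $\|x_i\|^2=1$, every derivation satisfies
\[
\sum_pw_p\,\partial f_p=\beta\sum_i\Big\langle\partial x_i,\sum_{j\ne i}w_{ij}x_j\Big\rangle=\beta\sum_i\lambda_i\ip{\partial x_i}{x_i}=0 .
\]
Applying this to $\partial$, $\partial'$ and their commutator, we find
\[
\omega\big(\iota(\partial),\iota(\partial')\big)=\partial\sum_pw_p\partial'f_p-\partial'\sum_pw_p\partial f_p-\sum_pw_p[\partial,\partial']f_p=0 .
\]
This is a contradiction, so $r=0$.
\end{proof}

The rest of the proof of Theorem \ref{thm:robust} is in Appendix \ref{app:robust}. A perturbed solution passes close to each critical orbit at most once, and only an exponentially small volume stays long near an orbit of saddles. At $\beta=0$ the analogue of Theorem \ref{thm:finite} fails in general, since every sequence with $\sum_ix_i=0$ is an equilibrium. There we use Lemma \ref{lem:density} instead.

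\section{A single cluster for large $\beta$}\label{sec:large}

The last ingredient extends \cite[Theorem 5.1]{GLPR}, with a larger threshold for $\beta$, to an explicit neighborhood of the identity.

\begin{theorem}\label{thm:large}
Fix $n,d\ge2$. There exists $\beta_1=\beta_1(n,d)$ such that almost every solution of \eqref{eq:dyn} collapses whenever
\[
\beta\ge\beta_1\qquad\text{and}\qquad\sup_{t\geq0}\|Q(t)^\top K(t)-I_d\|\le16^{-n}.
\]
\end{theorem}

The proof is in Appendix \ref{app:large}. We can now assemble the main result.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:high} covers $d\ge n$. Fix $2\le d<n$ and let $\bar\beta=\beta_1(n,d)$. Theorem \ref{thm:large} covers $\beta\ge\bar\beta$ if $\eps_n\le16^{-n}$. For $\beta\le\bar\beta$, the field $F_{\beta A(t)}-F_{\beta I_d}$ is an $O(\eps_n)$-perturbation, uniformly in $\beta$, because $F_B(X)$ is smooth in $(B,X)$. So Theorem \ref{thm:robust} applies if $\eps_n$ is small. Only finitely many values of $d$ impose a condition on $\eps_n$.
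\end{proof}

\part{Further questions}\label{part:further}

\section{Dependence on the number of tokens}

The neighborhoods in Theorems \ref{thm:small} and \ref{thm:large} are explicit. The number $\eps_n$ is not, because Theorem \ref{thm:finite} gives no lower bound on the distance between critical orbits.

\begin{problem}
Does Theorem \ref{thm:main} hold with $\eps_n$ independent of $n$?
\end{problem}

On the circle, the cyclic order keeps the closed polygon through the tokens short, and this removes the factor $n$ in Theorem \ref{thm:small}. We have no substitute for it in higher dimension.

\begin{problem}
For $d\ge3$, does Theorem \ref{thm:small} hold with a threshold independent of $n$? Is the answer the same for constant and for layer-dependent matrices?
\end{problem}

\appendix
\part*{Appendix}

\section{Proof of Theorem \ref{thm:robust}}\label{app:robust}

The field $F_{\beta'I_d}-F_{\beta I_d}$ is an $O(|\beta'-\beta|)$-perturbation. By compactness of $[0,\bar\beta]$, it suffices to treat one value of $\beta$ at a time. By \eqref{eq:local}, it suffices to prove \eqref{eq:tail} for small $\eps$, with constants independent of $R$. Write $F=F_{\beta I_d}$. For isolated equilibria, a related robustness theorem is due to Angeli and Praly \cite{AP}.

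\subsubsection*{Step 1. The case $\beta=0$}
Take $\eps=1/(4n)$, and suppose first that $R$ is smooth in $X$, uniformly in $t$. We have $\Gamma[F]\ge d-1$ by \eqref{eq:Gamma}. Also $|\dive R|\le n(d-1)\eps$, so $|\Gamma[R]|\le2n(d-1)\eps$ by \eqref{eq:swap}. Thus $\Gamma[F+R]\ge\frac12$, and Lemma \ref{lem:density} gives \eqref{eq:tail} with constants depending only on $n$ and $d$.

In general, average $O^{-1}R(t,OX)$ over $O\in\mathrm{SO}(d)^n$ against a product of identical smooth bumps concentrating at the identity. This gives smooth $\eps$-perturbations converging uniformly to $R$. The solutions converge, and \eqref{eq:tail} passes to the limit by Fatou's lemma.

From now on $\beta>0$.

\subsubsection*{Step 2. Escape from an orbit of saddles}
Let $\mathcal O$ be a critical orbit on which $D>0$. We claim that there are a compact neighborhood $U$ of $\mathcal O$ and $C,\mu>0$ such that, for small $\eps$ and all $s,T\ge0$,
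\begin{equation}\label{eq:escape}
\mathrm{vol}\big\{X(s)\colon X(t)\in U\text{ for all }t\in[s,s+T]\big\}\le Ce^{-\mu T/4}.
\end{equation}

The $Z_i$ are constant on $\mathcal O$. In this step only, we use these constants to equip $(\R^d)^n$ with the $\mathrm O(d)$-invariant inner product $\sum_iZ_i\ip{u_i}{v_i}$. Let $\pi$ normalize each token, and extend $F$ near $\M$ as $F\circ\pi$. For $X_*\in\mathcal O$, the differential $J=\dd F(X_*)$ vanishes on the normal space and represents the Hessian of $\En$ on the tangent space. It is thus self-adjoint, and by symmetry its spectrum does not depend on $X_*$. By Theorem \ref{thm:saddle} it has a smallest positive eigenvalue $\mu$. The spectral projection $\Pi(X_*)$ for the positive eigenvalues is equivariant, hence smooth on $\mathcal O$. It vanishes on $\mathrm T_{X_*}\mathcal O\subset\ker J$.

Let $\delta$ be small, let $\eps\le\delta$, and let $U$ be the closed $\delta^2$-neighborhood of $\mathcal O$ in $\M$. Implicit constants below do not depend on $\delta$. Consider two solutions $X,Y$ that stay in $U$ during $[s,s+T]$. Evaluate $J$ and $\Pi$ at the point $X_*(t)$ of $\mathcal O$ nearest to $X(t)$, and put
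\[
v=Y-X,\qquad q=\|\Pi v\|^2-\|v-\Pi v\|^2 .
\]
Since $\dot X=O(\delta)$, we have $\dot\Pi=O(\delta)$. As long as $\|v\|\le\delta$, we also have $\dot v=Jv+O(\delta\|v\|)$. If in addition $q\ge0$, then $2\|\Pi v\|^2\ge\|v\|^2\ge q$, and
\[
\dot q\ge2\mu\|\Pi v\|^2-O(\delta)\|v\|^2\ge\frac\mu2q .
\]
Under the same conditions, $v$ is within $2\delta^2$ of a chord of $\mathcal O$ of length $O(\delta)$ issued from $X_*$. Such a chord is within $O(\delta^2)$ of $\mathrm T_{X_*}\mathcal O$. Hence $\|v\|\le\sqrt2\|\Pi v\|=O(\delta^2)$, and $\|v\|$ cannot reach $\delta$. The conditions $\|v\|<\delta$ and $q>0$ therefore persist on $[s,s+T]$, and we obtain
\begin{equation}\label{eq:q}
\|v(s)\|<\delta\quad\Longrightarrow\quad q(s)\le\delta^2e^{-\mu T/2}.
\end{equation}

Cover $U$ by finitely many charts $z\mapsto\pi(X_*+z)$, with $X_*\in\mathcal O$, $z\in\mathrm T_{X_*}\M$ and $\|z\|<\delta/4$. In one such chart, fix a unit vector $u$ in the range of $\Pi(X_*)$. For two points of $U$ with coordinates $z$ and $z+\tau u$ we have $v=\tau(u+O(\delta))$, so $\|v\|<\delta$ and $q\ge\tau^2/2$. By \eqref{eq:q}, each line parallel to $u$ meets the set in \eqref{eq:escape} in a set of diameter at most $\sqrt2\,\delta e^{-\mu T/4}$. Fubini's theorem gives \eqref{eq:escape}.

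\subsubsection*{Step 3. Each orbit is visited at most once}
By Theorem \ref{thm:finite} there are finitely many critical orbits $\mathcal O_1,\dots,\mathcal O_N$, with energies $c_1,\dots,c_N$. One of them is $\{D=0\}$. Let $U_k(r)$ be the closed $r$-neighborhood of $\mathcal O_k$. Fix $r$ so small that these sets are disjoint, and that each lies either in $\{D\le\frac12\}$ or in a neighborhood given by Step 2.

Off the critical set, $\ip{\nabla\En}F>0$. So for each $r'>0$ there is $\gamma(r')>0$ such that, for small $\eps$, the energy increases at rate at least $\gamma(r')$ outside $\bigcup_kU_k(r')$. Speeds are bounded, so each crossing of a shell $U_k(r)\setminus U_k(r/2)$ raises the energy by at least some $\eta>0$ independent of $\eps$. Put $\eta'=\eta/(2N+3)$. Choose $r'<r/2$ such that $|\En-c_k|\le\eta'$ on $U_k(r')$ for all $k$, and then choose $\eps$ accordingly.

The energy increases whenever its value is outside $\bigcup_k[c_k-\eta',c_k+\eta']$. It therefore never drops by more than $2N\eta'$. A solution that visits $U_k(r')$ and then leaves $U_k(r)$ has energy at least $c_k-\eta'+\eta$ on leaving, and at least $c_k+2\eta'$ ever after. It never returns to $U_k(r')$.

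For each $k$, cut the time axis at the first entrance into $U_k(r')$ and at the next exit from $U_k(r)$, when these exist. There are at most $2N$ cuts. Each resulting interval is either spent in a single $U_k(r)$, or has length at most $T_0=(\max\En-\min\En)/\gamma(r')$.

\subsubsection*{Step 4. Conclusion}
Let $\mu$ be the least of the constants from Step 2. The inverse of the flow up to time $s$ is $e^{O(s)}$-Lipschitz, so the law of $X(s)$ has density at most $e^{Ls}$ for some $L$ independent of $R$. Choose $\theta\in(0,1)$ with $L\theta\le\mu(1-\theta)/8$, and set $t_j=\theta^jt$.

Suppose that $D(X(t))>\frac12$, and that $t$ is so large that $(1-\theta)t_{2N}>T_0$. One of the $2N+1$ intervals $(t_{j+1},t_j)$, $0\le j\le2N$, contains no cut, and is thus spent in a single $U_k(r)$. This is a neighborhood of an orbit of saddles, as $\{D\le\frac12\}$ is forward invariant. By \eqref{eq:escape},
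\[
\mathbb P\big(D(X(t))>\tfrac12\big)\le C\sum_{j=0}^{2N}e^{L\theta t_j-\mu(1-\theta)t_j/4}\le C'e^{-\mu(1-\theta)\theta^{2N}t/8}.
\]
Increasing $C'$ covers the remaining bounded range of $t$. This proves \eqref{eq:tail}.\qed

\section{Proof of Theorem \ref{thm:large}}\label{app:large}

Set $\delta_k=4^{k-n}$ for $k\in[n]$, $\delta=\delta_1$, and $\eps=16^{-n}=\delta^2/16$. For (USA), rescale time so that $Z_i=ne^\beta$. Since $\|A(t)-I_d\|\le\eps$, both models satisfy
\begin{equation}\label{eq:weights}
\frac1ne^{-2\beta\eps}\le a_{ij}\,e^{\beta\|x_i-x_j\|^2/2}\le e^{2\beta\eps}.
\end{equation}
Throughout, $\beta$ is large in terms of $n$ and $d$ only.

\subsubsection*{Step 1. The tokens form groups}
Fix a solution, and let $D_S(t)$ be the diameter of $\{x_i(t)\}_{i\in S}$. Call a partition of $[n]$ \emph{tight} at time $t$ if $D_S(t)<\delta_{|S|}$ for each block $S$. The partition into singletons is always tight. Among all partitions that are tight at some time, choose one, $\mathcal P$, with the least number $k$ of blocks, and let it be tight at $t_0$.

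Whenever $\mathcal P$ is tight, minimality gives $D_{S\cup S'}\ge\delta_{|S|+|S'|}\ge4\max(\delta_{|S|},\delta_{|S'|})$ for distinct blocks. By the triangle inequality,
\begin{equation}\label{eq:sep}
\|x_i-x_l\|\ge2\delta_{|S|}\qquad\text{for }i\in S,\ l\notin S .
\end{equation}
By \eqref{eq:weights}, the weights inside $S$ are then at least $\underline a=\frac1ne^{-2\beta\eps-\beta\delta_{|S|}^2/2}$, whereas $a_{il}\le n\underline ae^{-\beta\delta^2}$ for $i\in S$ and $l\notin S$. Suppose $|S|\ge2$, and let $x_i,x_j$ attain $D_S$. As $\|A\|\le2$, we have $|\log a_{il}-\log a_{jl}|\le4\beta D_S$, and so
\[
\|a_{il}\proj_{x_i}x_l-a_{jl}\proj_{x_j}x_l\|\le(4\beta+2)(a_{il}+a_{jl})D_S .
\]
We use this for $l\notin S$ and Lemma \ref{lem:contract} for the other terms, and get
\[
\dot D_S\le-\underline a\big(1-4n^2(2\beta+1)e^{-\beta\delta^2}\big)D_S\le-\tfrac12\underline aD_S .
\]
Hence $\mathcal P$ stays tight after $t_0$, the separation \eqref{eq:sep} persists, and every $D_S$ decays exponentially. If $k=1$ the solution collapses.

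Suppose $k\ge2$. Let $y_S$ be the token of smallest index in the block $S$, and put $z_i=x_i-y_S$ for the other $i\in S$. This defines linear coordinates $X=(y,z)$, and $z(t)\to0$ exponentially. If $k=2$, the inner product $g=\ip{y_S}{y_{S'}}$ satisfies $\dot g\ge c(1-g^2)-O(\|z\|)$ for some $c>0$. Then $1-g^2$ is integrable and Lipschitz in time, so it tends to $0$, and $g\to-1$ by \eqref{eq:sep}. In all cases the solution approaches the compact set
\[
\mathcal K=\big\{z=0,\ \ \|y_S-y_{S'}\|\ge2\delta\text{ for }S\ne S',\ \text{ and }y_S=-y_{S'}\text{ if }k=2\big\}.
\]
There are finitely many partitions. It remains to fix one with $k\ge2$ and to show that almost no solution approaches the corresponding set $\mathcal K$.

\subsubsection*{Step 2. The linearization on $\mathcal K$}
The manifold $\{z=0\}$ is invariant. On it the dynamics read $\dot y=f(t,y)$, where
\[
f_S=\sum_{S'\ne S}w_{SS'}\proj_{y_S}y_{S'},\qquad w_{SS'}=\sum_{j\in S'}a_{ij}\quad(i\in S).
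\]
At a point of $\mathcal K$, the differential of the full vector field thus acts on tangent vectors $(\eta,\zeta)$ in triangular form, $(\eta,\zeta)\mapsto(J\eta+L\zeta,N\zeta)$, with $J=\dd_yf$. We claim that for some $c>0$, uniformly in $t$ and on $\mathcal K$,
\begin{equation}\label{eq:two}
\ip\zeta{N\zeta}\le-(\|J\|+c)\|\zeta\|^2,\qquad \dive f\ge c .
\end{equation}

By \eqref{eq:weights}, the weights $a_{ij}$ between different blocks are at most $e^{-\beta\delta^2}$ on $\mathcal K$. The derivatives of their logarithms are $O(\beta)$, so $\|J\|=O(\beta e^{-\beta\delta^2})$. All tokens follow the same field $x\mapsto\sum_ja_j(x)\proj_xx_j$, with $a_j(x)$ as in Section \ref{sec:small}. So for $i\in S$, the map $N$ acts on $\zeta_i$ as the differential of this field at $y_S$. Its quadratic form on $u\perp y_S$ is
\[
\sum_j\Big(\partial_ua_j\,\ip u{x_j}-a_j\ip{y_S}{x_j}\|u\|^2\Big)\le\Big(-\frac1ne^{-\beta\delta^2/8}+O(\beta e^{-\beta\delta^2})\Big)\|u\|^2,
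\]
where the main term comes from $j\in S$. This proves the first inequality in \eqref{eq:two}.

For the second, note that on $\{z=0\}$
\[
\nabla_{y_S}\log w_{SS'}=\beta\proj_{y_S}A^\top y_{S'}-\beta\proj_{y_S}\Big(w_{SS}(A+A^\top)y_S+\sum_{S''\ne S}w_{SS''}A^\top y_{S''}\Big)
\]
for (SA). For (USA) only the first term is present. On $\mathcal K$, this vector is within $4\beta\eps$ of $\beta\proj_{y_S}y_{S'}$ in both cases. The spherical divergence of $y\mapsto\proj_yy'$ is $-(d-1)\ip y{y'}$. Hence
\begin{gather*}
\dive f\ge\sum_{S\ne S'}w_{SS'}\,\varphi(\ip{y_S}{y_{S'}}),\\
\varphi(g)=\beta(1-g^2)-4\beta\eps\sqrt{1-g^2}-(d-1)g .
\end{gather*}
If $k=2$ we conclude from $\varphi(-1)=d-1$. Let $k\ge3$. For $-\frac34\le g\le1-2\delta^2$ we have $1-g^2\ge\delta^2/2$, so $\varphi(g)\ge\beta\delta^2/4-(d-1)\ge1$. For $g<-\frac34$ we have $\varphi(g)\ge-\beta$. Among three unit vectors, two have inner product at least $-\frac12$. By \eqref{eq:weights},
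\[
\dive f\ge\frac1ne^{-\beta(3/2+2\eps)}-n^2\beta e^{-\beta(7/4-2\eps)},
\]
which is positive for large $\beta$ since $\eps\le1/256$. This proves \eqref{eq:two}.

\subsubsection*{Step 3. An invariant cone}
From now on $\beta$ is fixed, and implicit constants may depend on it. Let $\kappa>0$ be small and let $U$ be the closed $\kappa^3$-neighborhood of $\mathcal K$ in $\M$. Let $(\eta,\zeta)$ be the difference of two distinct solutions that stay in $U$, so that $\|\zeta\|=O(\kappa^3)$.

Suppose that $\frac\kappa2\le\|\zeta\|/\|\eta\|\le\kappa$ at some time. Then $\|\eta\|=O(\kappa^2)$, and both solutions are within $O(\kappa^2)$ of one point of $\mathcal K$. Projecting $(\eta,\zeta)$ on the tangent space at that point, and linearizing the vector field there, causes errors of size $O(\kappa^2\|\eta\|)=O(\kappa\|\zeta\|)$. By \eqref{eq:two},
\[
\frac{\dd}{\dd t}\log\|\zeta\|\le-\|J\|-c+O(\kappa),\qquad \frac{\dd}{\dd t}\log\|\eta\|\ge-\|J\|-O(\kappa).
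\]
For small $\kappa$ the ratio $\|\zeta\|/\|\eta\|$ therefore decreases in this range, and the cone $\|\zeta\|\le\frac\kappa2\|\eta\|$ is forward invariant. The same computation applies to solutions of the linearized equation along a solution in $U$.

\subsubsection*{Step 4. Volume expansion}
For $s\in\mathbb N$, let $\mathcal B_s$ be the closed set of values $X(s)$ of solutions that stay in $U$ for all $t\ge s$. The flow maps are diffeomorphisms, so it suffices to show that each $\mathcal B_s$ is null.

Cover $\mathcal K$ by finitely many product charts, independent of $\kappa$, in which all tokens of a block $S$ use the same chart $\psi_S$ of the sphere onto a small ball. For small $\kappa$ these cover $U$. Foliate each of them by the slices on which all differences $\psi_S(x_i)-\psi_S(y_S)$, $i\in S$, are constant. On a slice $\mathcal S$ that meets $U$ these constants are $O(\kappa^3)$, so $z$ is an $O(\kappa^3)$-Lipschitz function of $y$. All chords and tangent vectors of $\mathcal S$ thus lie in the cone of Step 3.

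Parametrize $\mathcal S$ by $y$, and let $\Psi_t\colon y(s)\mapsto y(t)\in(\Sp)^k$ be the map induced by the flow from $\mathcal S$. By Step 3, on $\mathcal S\cap\mathcal B_s$ this map is injective and has an invertible differential. The logarithmic time derivative of its Jacobian is $\sum_l\ip{\eta_l}{\dot\eta_l}$, where the $(\eta_l,\zeta_l)$ are transported tangent vectors of $\mathcal S$, chosen so that the $\eta_l$ form an orthonormal basis at the time considered. Since $\|\zeta_l\|\le\kappa/2$, this sum is within $O(\kappa)$ of the value of $\dive f$ at a nearest point of $\mathcal K$. By \eqref{eq:two} it is at least $c/2$ for small $\kappa$. The area formula gives
\[
e^{c(t-s)/2}\,\mathrm{vol}\big(y(\mathcal S\cap\mathcal B_s)\big)\le\mathrm{vol}\big((\Sp)^k\big)\qquad\text{for all }t\ge s .
\]
So $\mathcal B_s$ meets every slice in a null set, and is null by Fubini's theorem.\qed

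\end{document}
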